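# Faithful simulation of low-magic quantum optimization: hard exact trajectories and exponentially precise shots

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Pauli-path simulator (SPPS) of Zhang et al. estimates the gradients of a variational circuit without bias, at a cost proportional to a branching factor $\kappa$. We study how far this guarantee extends to the optimization dynamics itself.

We first prove two lower bounds. Predicting the energy reached by exact gradient descent from a given initial point is PP-hard, even if $\kappa\le9$ throughout. If the input state is accessed only through independent SPPS samples, imitating one measurement shot within error $\epsilon$ can require $\Omega(\sqrt\kappa/\epsilon)$ samples in expectation.

We then construct a sampler that avoids the second bound by combining amplitudes. For stabilizer inputs, it reproduces a Pauli measurement within error $\epsilon$ using an expected $O(\kappa^{0.229}\log^2(\kappa/\epsilon))$ Clifford simulations. With exponent $0.772$, it reproduces a measurement of all qubits. Hence, while $\kappa$ remains polynomial, a training run with polynomially many noiseless shots can be sampled to exponentially small total variation error in expected polynomial time. For measurements of all qubits, worst-case polynomial time at this precision would collapse the polynomial hierarchy.

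## I. Introduction

Circuits close to the Clifford group can be highly entangled and still admit classical simulation. Pauli-based methods exploit this by expanding an evolved observable over paths [2, 3]. Their use in training is delicate, because an optimizer can carry the parameters into regions where a truncated expansion is inaccurate [4].

Zhang et al. [1] avoid truncation by sampling the paths. Their simulator, SPPS, has unbiased gradients and finds an approximate stationary point at a cost linear in a branching factor $\kappa$. Their experiments also show close agreement with exact gradient descent (GD), and they describe the simulation as faithful when $\kappa$ stays moderate. Their theorems, however, do not compare the simulated trajectory with the quantum one. This leaves a question:

*When $\kappa$ is small, how precisely can a classical computer reproduce a quantum training run?*

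The answer depends on whether the run uses exact gradients or finitely many shots. Our contributions are threefold.

(i) **Exact-gradient training is hard to track at constant $\kappa$.** Predicting its final energy from a given initial point is PP-hard (Theorem 1).

(ii) **Independent Pauli paths give imprecise shots.** A procedure that sees the input state only through SPPS can need $\Omega(\sqrt\kappa/\epsilon)$ samples to imitate one shot within error $\epsilon$ (Theorem 2).

(iii) **Finite-shot training can be reproduced to exponential precision.** We construct an amplitude-doubling sampler (ADS) for stabilizer inputs, and for Pauli measurements on product inputs. Its expected cost per shot is sublinear in $\kappa$ and polylogarithmic in $1/\epsilon$ (Theorem 3 and Corollary 1). Theorem 4 gives two limits on further improvement.

The third contribution is the main one. To our knowledge, all earlier samplers whose cost is polynomial in $\kappa$ pay a power of $1/\epsilon$.

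## II. Preliminary

**Circuits.** Following Ref. [1], consider

$$
U(\theta)=\prod_{j=1}^L R_{G_j}(\theta_j)V_j,\qquad f(\theta)=\mathrm{Tr}[O\,U(\theta)\rho U(\theta)^\dagger],
\tag{1}
$$

where $R_G(t)=e^{-itG/2}$, each $G_j$ is a signed Pauli string on $n$ qubits, and each $V_j$ is a Clifford circuit. Every angle is trainable. The branching factor is

$$
\kappa(\theta)=\prod_{j=1}^L\bigl(1+|\sin2\theta_j|\bigr).
$$

**SPPS.** Propagate a Pauli observable through the circuit. At each anticommuting rotation, SPPS chooses the sine branch with probability

$$
\frac{|\sin\theta_j|+a}{|\cos\theta_j|+|\sin\theta_j|+2a},
\tag{2}
$$

and otherwise chooses the cosine branch. Here $a$ is a smoothing parameter, taken of order $1/L$ in the convergence analysis of Ref. [1]. An *SPPS sample* is the resulting path together with its reweighted contribution to $f$. These data determine both the value sample and the gradient sample.

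**Shots.** A *Pauli shot* is the $\pm1$ outcome of measuring one Pauli string on the noiseless output state. A *full shot* is the outcome of measuring every qubit in the computational basis. Sampling errors are total variation distances.

**Related works.** Bravyi and Gosset [5] and Bravyi et al. [6] approximate low-magic states by sums of randomly chosen stabilizer states. The decomposition behind our exponent $0.229$ is theirs. Seddon et al. [7] improve the error dependence by analyzing the ensemble of such sums, and Bravyi, Gosset and Liu [8] sample without computing marginals. Combined with these approximate decompositions, all of these methods pay a power of $1/\epsilon$.

Exact stabilizer decompositions avoid that cost, but grow exponentially with the number of non-Clifford gates, however small their angles. For $t$ $T$ gates, Ref. [9] gives $O(2^{0.3963t})$ terms. Perturbative expansions [10] have up to $L^{k}$ terms at order $k$, and the order grows with the precision.

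ADS uses several known ideas:

- the access model of computationally tractable states [11];
- rejection sampling from a sum of vectors [12];
- the fact that small Born probabilities are cheaper to estimate from amplitudes [13];
- randomized multilevel computation [14] and the Bernoulli race [15];
- clipping an empirical mean to approximate a function of a coin's bias [16].

A result of Keane and O'Brien [17] implies that no classical procedure turns a coin of unknown bias $p$ into one of bias exactly $(2p-1)^2$, although a quantum procedure can [18]. Our Lemma 3 approximates this function, and its vector generalization, at polylogarithmic expected cost.

Finding global or local minima of variational objectives is NP-hard [19, 20]. Theorem 1 instead concerns the output of a fixed optimizer at bounded $\kappa$. Theorem 2 uses a testing argument in the spirit of Huber's bound for linear Bernoulli factories [21].

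## III. Unbiased gradients do not give faithful dynamics

The strongest meaning of faithful simulation is to follow exact GD, $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla f(\theta^{(t)})$. The first theorem shows that small $\kappa$ does not make this tractable. Its proof is in App. A.

**Theorem 1.** *Suppose we are given a circuit (1) with input $|0^n\rangle$, a sum $O$ of seven signed Pauli strings, a rational point $\theta^{(0)}$, and $T$ in unary. Run exact GD with $\eta=1/(7L)$. It is PP-hard to distinguish*

$$
f(\theta^{(T)})\le-3.9\quad\text{from}\quad f(\theta^{(T)})\ge-2.1,
$$

*even under the promise that $\kappa(\theta^{(t)})\le9$ for every $t\le T$.*

Thus the stationarity guarantee of Ref. [1] cannot be upgraded to a general tracking guarantee of polynomial cost unless $\mathrm{PP}=\mathrm{BPP}$. The hard instances start next to a saddle, which amplifies an exponentially small path sum. The theorem makes no claim about random initialization.

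A device with polynomially many shots does not resolve such a small signal either. Its distribution over training runs is therefore the more natural target. The next theorem, proved in App. B, limits how well SPPS reproduces that distribution.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every $K\ge e^2$ and $0<\epsilon\le10^{-3}$, there are a circuit with $L=\mathrm{poly}(K/\epsilon)$, a point with $\kappa(\theta)\le K$, and a Pauli observable $O$ for which the following holds.*

*Suppose a procedure knows $U$, $\theta$ and $O$, but accesses a computational-basis input only through independent SPPS samples at $\theta$, with a fixed $a\le1/L$. If it outputs a shot of $O$ within error $\epsilon$ for every such input, then on some input it uses at least $c\sqrt K/\epsilon$ samples in expectation.*

The procedure may stop adaptively and use unlimited computation. The bound counts samples in this access model. It is not a time lower bound for algorithms that read the input state directly.

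## IV. ADS: a high-precision sampler for finite-shot optimization

The obstruction in Theorem 2 is an outcome with probability $p$ close to zero. Detecting it with a linear estimator takes about $p^{-2}$ samples. Even if this work is needed only with probability $p$, its expected cost is $p^{-1}$.

The corresponding amplitude has size $\sqrt p$ and can be detected with about $p^{-1}$ samples. Each scale of $p$ should then contribute only a small expected cost. ADS realizes this idea.

### A. Algorithm framework of ADS

**Overview.** We write the output state as

$$
|\psi\rangle=\sqrt\Xi\;\mathbb E[\phi],
\tag{3}
$$

where $\phi$ is a random unit vector whose amplitudes $\phi(x)$ can be computed and whose distribution $|\phi(x)|^2$ can be sampled. For example, $\phi$ may be the output of a random Clifford circuit. App. D constructs the ensembles we need.

A *draw* generates one $\phi$, optionally samples from it, and evaluates one of its amplitudes. For any such ensemble, put $v=\mathbb E[\phi]$ and $w=\|v\|^2$. Steps (i) and (ii) build a coin whose bias is almost exactly $w$.

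**Step (i): Amplitude doubling.** Draw $\phi$, sample $x$ from $|\phi(x)|^2$, and set $A=\phi(x)$. This starts a *chain*, alive at level $0$.

To advance from level $h$, draw $2^h$ fresh vectors and let $B$ be the average of their amplitudes at the same $x$. The chain survives with probability

$$
\frac{|A+B|^2}{2(|A|^2+|B|^2)}.
\tag{4}
$$

If it survives, replace $A$ by $(A+B)/2$. We will show that it is alive at level $h$ with probability exactly

$$
u_h=w+2^{-h}(1-w).
\tag{5}
$$

**Step (ii): Early stopping and correction.** A *probe at level $h$* runs independent chains until one is alive at level $h$, then advances that chain once. It returns $1$ if the chain dies at this step, and $0$ otherwise. By Eq. (5), its bias $d_h$ satisfies

$$
u_h(1-2d_h)=w.
\tag{6}
$$

Fix an integer $m\ge1$ and start a main chain. For $h=0,\dots,m-1$, do the following.

1. Run probes at level $h$ until one returns $1$ or $m$ have returned $0$. In the latter case the test *passes*.
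2. If it passes, run $m$ fresh probes and let $\bar d$ be their mean. Output $1$ with probability $\max\{0,1-2\bar d\}$, output $0$ otherwise, and stop.
3. If it fails, advance the main chain. If that chain dies, output $0$ and stop.

If the main chain reaches level $m$, output $1$.

**Step (iii): Producing a Pauli shot.** Let $p_\pm$ be the outcome probabilities of a Pauli string $O$. Choosing between $\phi$ and $\pm O\phi$ with equal probability gives an ensemble of unit vectors with mean $(I\pm O)v/2$. This mean has squared norm $p_\pm/\Xi$.

Repeatedly choose a uniform sign and flip the coin of Step (ii) for its ensemble. Return the first sign whose coin shows $1$.

**Remark.** For stabilizer states, a draw takes polynomial time with the phase-sensitive simulator of Ref. [6]. The same holds for product states, which we assume are specified by rational complex amplitudes up to normalization. Random choices are made exactly by revealing digits of a uniform number until the comparison is decided. The expected bit cost per draw is polynomial in the instance size and $m$.

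### B. Theoretical analysis of ADS

Apps. C and D prove the following guarantee.

**Theorem 3.** *For a circuit (1) and $0<\epsilon\le1/2$, a shot can be sampled within error $\epsilon$ with the following expected number of draws, where $\kappa=\kappa(\theta)$.*

| | Pure input state | Shot | Expected draws |
|---|---|---|---|
| (a) | stabilizer | Pauli | $O(\kappa^{0.229}\log^2(\kappa/\epsilon))$ |
| (b) | product | Pauli | $O(\kappa^{0.772}\log^2(\kappa/\epsilon))$ |
| (c) | stabilizer | full | $O(\kappa^{0.772}\log^2(\kappa/\epsilon))$ |
| (d) | stabilizer | full | $O(\kappa^{0.229}(\epsilon^{-1}+\log\kappa))$ |

No noise or lower bound on the outcome probabilities is assumed. For a Clifford circuit with $t$ $T$ gates, $\kappa=2^t$. Part (a) then samples an output qubit to exponentially small error in expected time $2^{0.229t}$ times a polynomial.

The guarantee extends to whole training runs. A *training protocol* is any randomized classical procedure that chooses circuits and measurements adaptively and receives their shots. This includes GD with parameter-shift estimates, since shifts by $\pi/2$ leave $\kappa$ unchanged.

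**Corollary 1.** *Consider a training protocol with stabilizer inputs and at most $S$ Pauli shots, stopped if it requests a circuit with $\kappa>K$. Its entire record of parameters and outcomes can be sampled within error $\epsilon$ using an expected*

$$
O\!\left(SK^{0.229}\log^2(SK/\epsilon)\right)
$$

*draws. For full shots, or Pauli shots on product inputs, the exponent is $0.772$.*

The optimizer may be unstable or discontinuous. There is no conflict with Theorem 1, because the cost is linear in the number of shots.

The last theorem, proved in App. E, explains two restrictions in Theorem 3.

**Theorem 4.**

*(a) Suppose full shots of all circuits with input $|0^n\rangle$ and $\kappa\le2$ can be sampled classically within error $\epsilon$ in worst-case time polynomial in the instance size and $\log(1/\epsilon)$. Then the polynomial hierarchy collapses.*

*(b) A sampler for full shots that works for every ensemble (3), and accesses it only through draws, needs $\Omega(1/\epsilon)$ expected draws as $\epsilon\to0$, even when $\Xi\le8$.*

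The proof of Theorem 3(d) applies to every ensemble, so its dependence on $\epsilon$ is optimal at that level of generality. Theorem 3(c) uses an ensemble whose nonzero amplitudes all have the same modulus.

## V. Conclusion

A bounded branching factor does not make exact-gradient trajectories predictable. For stabilizer inputs, it does allow finite-shot training to be sampled with exponentially small error in expected polynomial time. Post-processing independent SPPS samples cannot attain a comparable sample count.

These results are theoretical, and we have not tested ADS numerically. It remains open whether full shots admit the exponent $0.229$ together with polylogarithmic dependence on $1/\epsilon$, and whether the squared logarithm can be reduced.

## Appendix A. Exact gradient descent is PP-hard (Proof of Theorem 1)

### 1. A counting problem at small angles

For a Boolean circuit $C$ of fan-in at most two, let $\Delta=\sum_z(-1)^{C(z)}$. Deciding the sign of $\Delta$, promised to be nonzero, is PP-hard. We encode $\Delta$ using the standard relation between commuting Pauli rotations and binary codes [22].

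Suppose $C$ has $k$ nodes, including inputs. A *label* of an input node is a bit. A label of a gate assigns bits to its incoming wires, and so determines its value. Let $M\le4k$ be the number of labels. By padding $C$, we may assume that $M$ exceeds any fixed constant.

Select labels subject to two kinds of linear equations over $\mathbb F_2$.

- Each node has an odd number of selected labels.
- On each wire, the XOR of the values given by selected labels at its source equals the corresponding XOR at its target.

Every solution selects at least $k$ labels. Those selecting exactly $k$ are in bijection with the inputs of $C$. Give sign $-1$ to labels of the output node with value $1$, and sign $+1$ to all others. The signed count of solutions of size $k$ is then $\Delta$.

Replace each label variable by $r=4M$ copies constrained to be equal. Use the first copy in the original equations, and give it the label's sign. Give the other copies sign $+1$. We obtain a system $Ws=b$ with $J=rM$ variables, columns $W_j$ and signs $\sigma_j$.

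Use one qubit per equation, and define

$$
F_j=\sigma_jX^{W_j},\qquad \Gamma(\alpha)=\langle b|\prod_{j=1}^J e^{i\alpha_jF_j}|0\cdots0\rangle.
$$

Put $\alpha_*=1/(100J)$ and $\Lambda=\cos^J\alpha_*\,\tan^{rk}\alpha_*$. Note that $\log(1/\Lambda)$ is polynomial in $M$.

**Lemma 1.** *The function $\Gamma$ is real and even, and*

$$
\Gamma(\alpha_*,\dots,\alpha_*)=\Lambda(\Delta+e),\qquad |e|\le\tfrac14.
\tag{7}
$$

*If $\|\alpha\|_\infty\le2\alpha_*$, then $|\Gamma|$ and every $|\partial_j\Gamma|$ are at most $2^{-10M}$.*

*Proof.* Every solution has weight divisible by four. Expanding the product therefore gives

$$
\Gamma(\alpha)=\sum_{Ws=b}\ \prod_j(\sigma_j\sin\alpha_j)^{s_j}(\cos\alpha_j)^{1-s_j}.
$$

This is real and even, and has at most $2^M$ terms. At equal angles $\alpha_*$, the terms with $k$ labels sum to $\Lambda\Delta$. The others total at most $\Lambda2^M\tan^r\alpha_*\le\Lambda/4$ in modulus.

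Every term contains at least $r$ sines. On the stated cube, the function and each partial derivative are thus bounded by $2^M(2\alpha_*)^{r-1}\le2^{-10M}$. ∎

### 2. The variational problem

Add a qubit $0$, prepared in $|+\rangle$ by a Hadamard gate, and apply the rotations $R_{Z_0F_j}(\alpha_j)$. The string $Q=X_0X^b$ anticommutes with all of their generators. Hence

$$
\langle Q\rangle=\tfrac12\bigl(\Gamma(\alpha)+\Gamma(-\alpha)\bigr)=\Gamma(\alpha).
$$

Add three further qubits, denoted $1,2,3$, with rotations $R_Y(\varphi_i)$. Then $L=J+3$. Take

$$
O=-X_1X_2-X_1X_3-X_2X_3-X_1X_2X_3-(X_1+X_2+X_3)Q.
$$

Start at $\alpha_j=\alpha_*$ and $\varphi_i=0$. By symmetry, the three $\varphi_i$ keep a common value $\varphi$, and

$$
f=-3\sin^2\varphi-\sin^3\varphi-3\Gamma(\alpha)\sin\varphi.
\tag{8}
$$

Let $\sigma=\operatorname{sign}\Delta$ and $y=\sigma\varphi$. One GD step is

$$
y'=y+\eta\cos y\,(2\sin y+\sigma\sin^2y+\sigma\Gamma),\qquad
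\alpha'=\alpha+3\eta\sin y\,\nabla(\sigma\Gamma).
\tag{9}
$$

We claim that $y\in[0,\pi/2]$ and $\sigma\Gamma>0$ at every step. Both hold initially by Eq. (7).

The second derivatives of $\Gamma$ are matrix elements of unitaries, so its Hessian has norm at most $J$. The update of $\alpha$ is gradient ascent on $\sigma\Gamma$ with step size in $[0,1/J]$, and cannot decrease $\sigma\Gamma$. Also,

$$
0\le y'-y\le4\eta\cos y\le\pi/2-y.
$$

This proves the claim by induction.

The first step gives $y\ge\eta\Lambda/2$. At every step,

$$
y'-y\ge\eta\sin y\cos y\ge\tfrac\eta2\min\{y,\pi/2-y\}.
$$

Thus $y$ grows geometrically until it reaches $\pi/4$, after which its distance from $\pi/2$ shrinks geometrically. We have $y\ge\pi/2-0.01$ after

$$
T=O\!\left(\eta^{-1}\log\frac1{\eta\Lambda}\right)=\mathrm{poly}(M)
$$

steps.

For large $M$, $T2^{-10M}\le\alpha_*$. Lemma 1 and Eq. (9) then show inductively that $\|\alpha\|_\infty\le2\alpha_*$ up to time $T$. Consequently,

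$$
\kappa\le2^3(1+4\alpha_*)^J\le8e^{0.04}<9.
$$

Finally, Eq. (8) gives $f(\theta^{(T)})\le-3.9$ if $\sigma=1$, and $f(\theta^{(T)})\ge-2.1$ if $\sigma=-1$. ∎

## Appendix B. SPPS needs many samples per shot (Proof of Theorem 2)

**The instance.** Put $R=\frac12\ln K\ge1$. Prepare qubit $0$ in $|+\rangle$ by a Hadamard gate, apply $R_{Z_0Z_j}(R/L)$ for $j=1,\dots,L$, and measure $X_0$. Then $\kappa\le(1+2R/L)^L\le K$.

Let the remaining input qubits have $Z$ eigenvalues $z\in\{\pm1\}^L$, with mean $\beta$. The outcome $-1$ has probability $\sin^2(R\beta/2)$.

Take $L$ even and large. Compare $\beta=0$ with an attainable mean $\beta_1$ satisfying

$$
8\sqrt\epsilon\le R\beta_1\le9\sqrt\epsilon.
$$

The two outcome probabilities are $0$ and at least $15\epsilon$. In each case, choose $z$ uniformly subject to its mean.

Every rotation branches. A path is therefore a set $s\subseteq[L]$ of sine positions, containing each position independently with the probability $\nu$ in Eq. (2). For $L$ at least a sufficiently large multiple of $R^2$,

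$$
L\nu\le R+1,\qquad (L-2)\nu\ge R-1.
$$

The path contributes zero if $|s|$ is odd. Otherwise it contributes a known multiple of $\prod_{j\in s}z_j$.

**Reduction to independent signs.** Suppose the expected sample count is at most $N=c\sqrt K/\epsilon$ on every input, where $c\le1$. Cut off the procedure after $N'=\lceil\sqrt K/\epsilon^2\rceil$ samples. By Markov's inequality, this changes its output law by at most $\epsilon$.

The $N'$ sampled sets are disjoint except with probability $O((N'R)^2/L)$. If they are disjoint and have total size $Y$, the corresponding entries of $z$ are sampled without replacement. Their law is within $Y^2/L$ of that of independent signs with mean $\beta$. Moreover, $\mathbb E[Y^2]=O((N'R)^2)$.

For a suitable $L=\mathrm{poly}(K/\epsilon)$, the samples are therefore within $c\epsilon/2$ of independent samples from the following law $\mathsf P_\beta$: choose $s$ as above and, if $|s|$ is even, attach a sign with mean $\beta^{|s|}$.

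Under these laws the cut-off procedure uses at most $N+N'c\epsilon/2\le2N$ expected samples. It outputs $-1$ with probability $p_0\le3\epsilon$ under $\mathsf P_0$, and with probability $p_1\ge12\epsilon$ under $\mathsf P_{\beta_1}$.

**Information per sample.** A sign with mean $t$ has relative entropy at most $t^2$ from a fair sign. Using $\binom Lj\le\binom L2\binom{L-2}{j-2}$ for $j\ge2$, we obtain

$$
\begin{aligned}
D(\mathsf P_{\beta_1}\|\mathsf P_0)
&\le\mathbb E\bigl[\beta_1^{2|s|}\mathbf1_{|s|\ge2}\bigr]\\
&\le\binom L2\nu^2\beta_1^4(1-\nu+\nu\beta_1^2)^{L-2}\\
&\le\tfrac12(R+1)^2\beta_1^4\,e^{-(R-1)+(R+1)\beta_1^2}
\le C\epsilon^2/\sqrt K
\end{aligned}
$$

for an absolute constant $C$.

By the chain rule, the relative entropy of the stopped records is at most $2NC\epsilon^2/\sqrt K=2cC\epsilon$. By data processing and the Hellinger bound on relative entropy, it is at least

$$
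(\sqrt{p_1}-\sqrt{p_0})^2\ge3\epsilon.
$$

This is a contradiction for sufficiently small $c$. ∎

## Appendix C. Amplitude doubling gives a squared-norm coin

Throughout this appendix, $\phi$ is any random unit vector. Put $v=\mathbb E[\phi]$, $w=\|v\|^2$ and $q(x)=\mathbb E|\phi(x)|^2$.

### 1. The law of a chain

**Lemma 2.** *A chain is alive at level $h$ and holds the string $x$ with probability*

$$
(1-2^{-h})|v(x)|^2+2^{-h}q(x).
\tag{10}
$$

*Running it until it dies or reaches level $h$ takes an expected $c_h\le1+h+2^hw$ draws.*

*Proof.* Let $Z_h$ be the average of $2^h$ independent copies of $\phi(x)$. We show that, for every bounded function $F$,

$$
\mathbb E\bigl[F(A)\,\mathbf1_{\text{alive at }h,\text{ string }x}\bigr]
=\mathbb E\bigl[|Z_h|^2F(Z_h)\bigr].
\tag{11}
$$

For $h=0$, this follows from the way $x$ is sampled.

Assume Eq. (11) at level $h$, and let $Z,Z'$ be independent copies of $Z_h$. The left side at level $h+1$ is

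$$
\mathbb E\left[|Z|^2\frac{|Z+Z'|^2}{2(|Z|^2+|Z'|^2)}\,F\!\left(\frac{Z+Z'}2\right)\right],
$$

where the integrand is zero if $Z=Z'=0$. Exchange $Z$ and $Z'$, and average the two equal expressions. The result is

$$
\mathbb E\left[\left|\frac{Z+Z'}2\right|^2F\!\left(\frac{Z+Z'}2\right)\right],
$$

which completes the induction.

Taking $F=1$ and expanding $\mathbb E|Z_h|^2$ gives Eq. (10). Summing over $x$ gives Eq. (5). Finally,

$$
c_h=1+\sum_{i<h}2^iu_i\le1+h+2^hw.\qquad\blacksquare
$$

It follows that a probe has bias

$$
d_h=1-\frac{u_{h+1}}{u_h}=\frac{2^{-h-1}(1-w)}{u_h}\le\frac12,
$$

which proves Eq. (6). Each attempt within a probe costs $c_{h+1}$ draws on average and reaches level $h$ with probability $u_h$. A probe therefore has expected cost $c_{h+1}/u_h$.

### 2. Bias and cost of the coin

**Lemma 3.** *The coin of Step (ii) uses $O(m^2)$ expected draws, uniformly over all ensembles. Its bias $w'$ satisfies*

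$$
w\le w'\le w+(m+1)(2/3)^m.
$$

*In particular, additive error $\delta\le1/2$ costs $O(\log^2(1/\delta))$ expected draws.*

*Proof.* Imagine that the tests at all levels have been sampled in advance. Let $H$ be the first level whose test passes, with $H=m$ if none does. This variable is independent of the main chain and of the fresh probes defining $\bar d$.

*Bias.* Writing $t_+=\max\{t,0\}$, we have

$$
w'=\sum_{h<m}\Pr(H=h)\,u_h\,\mathbb E(1-2\bar d)_+\;+\;\Pr(H=m)\,u_m,
$$

where $\bar d$ is taken at level $h$ in each term. By Eq. (6),

$$
u_h\,\mathbb E(1-2\bar d)_+=w+u_h\,\mathbb E(2\bar d-1)_+.
$$

Since $w\le u_m\le w+2^{-m}$, it follows that

$$
0\le w'-w\le2^{-m}+\sum_{h<m}(1-d_h)^m\Pr(\bar d>1/2).
$$

Chernoff's bound gives $\Pr(\bar d>1/2)\le[4d_h(1-d_h)]^{m/2}$. The maximum of $4d(1-d)^3$ on $[0,1]$ is $27/64<4/9$. Each summand is therefore at most $(2/3)^m$, proving the bias bound.

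*Cost.* If $w=1$, no chain dies, and the coin stops at level $0$ after $O(m)$ draws. Otherwise put $r_h=2^hw/(1-w)$, so that $1/d_h=2+2r_h$.

The test at level $h$ uses an expected

$$
n_h=\sum_{i<m}(1-d_h)^i\le\min\{m,\,2+2r_h\}
$$

probes. The correction uses an expected $m(1-d_h)^m\le n_h$ more. Whether a probe is started depends only on earlier randomness, so these counts may be multiplied by the expected cost of a probe. Advancing the main chain costs $2^h\le c_{h+1}/u_h$.

The coin reaches level $h$ with probability $u_h\Pr(H\ge h)$. That level therefore contributes at most

$$
3\Pr(H\ge h)\,n_h\,(m+1+2^{h+1}w)
\tag{12}
$$

to the expected cost.

For levels with $r_h\le m$, the last factor is $O(m)$. There are at most $m$ such levels, and their $r_h$ sum to at most $2m$. Their total contribution is $O(m^2)$.

Let $h_0$ be the first remaining level, if there is one. Then $2^{h_0}w\le2m$, whether or not $h_0=0$. The test at level $h_0+j$ fails with probability at most $md_{h_0+j}\le2^{-j-1}$. Hence

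$$
\Pr(H\ge h_0+i)\le2^{-i(i+1)/2}.
$$

By Eq. (12), these levels contribute $O(m^2)\sum_{i\ge0}2^{i-i(i+1)/2}=O(m^2)$. ∎

## Appendix D. ADS reproduces shots (Proofs of Theorem 3 and Corollary 1)

### 1. Two ensembles

**The Clifford ensemble.** Absorb multiples of $\pi/2$ into the fixed gates, leaving angles $t\in[0,\pi/2]$. As in Ref. [6],

$$
R_G(t)=\left(\cos\tfrac t2-\sin\tfrac t2\right)I+\sqrt2\sin\tfrac t2\;R_G(\pi/2).
$$

Both coefficients are nonnegative. At each gate, choose one term independently with probability proportional to its coefficient, keeping global phases. For a stabilizer input this gives Eq. (3), with each $\phi$ a stabilizer state.

The gate's factor in $\Xi$ is the squared sum of its coefficients. This equals

$$
1+(\sqrt2-1)(u-1),\qquad u=\cos t+\sin t\in[1,\sqrt2].
$$

Let $\gamma=\log_2(4-2\sqrt2)<0.229$. The displayed affine function agrees with the concave function $u^{2\gamma}$ at both endpoints, so it lies below that function. Since $u^2=1+\sin2t$, we obtain $\Xi\le\kappa^{0.229}$.

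**The Pauli ensemble.** Instead reduce the angles to $|t|\le\pi/4$ and expand

$$
R_G(t)=\cos\tfrac t2\,I-i\sin\tfrac t2\,G.
$$

Choose terms in proportion to the moduli of their coefficients, again keeping phases. The gate's factor in $\Xi$ is

$$
1+|\sin t|\le1+\frac{|\sin2t|}{\sqrt2}\le(1+|\sin2t|)^{\gamma'},
$$

where $\gamma'=\log_2(1+1/\sqrt2)<0.772$. The last inequality again follows from concavity and equality at the endpoints. Thus $\Xi\le\kappa^{0.772}$.

### 2. Pauli shots

In Step (iii), use coins of additive error $\delta=\epsilon/(2\Xi)$. Their biases satisfy

$$
p_\pm/\Xi\le w'_\pm\le p_\pm/\Xi+\delta.
$$

A round succeeds with probability at least $1/(2\Xi)$. The expected cost is therefore $O(\Xi\log^2(\Xi/\epsilon))$. Each sign is returned with probability

$$
\frac{w'_\pm}{w'_++w'_-}\ge\frac{p_\pm}{1+\epsilon},
$$

so the error is at most $\epsilon$.

The Clifford ensemble proves (a). For (b), commute all Clifford gates to the end and absorb them into the measured Pauli string. Every vector used with the Pauli ensemble is then a product state, which proves (b).

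### 3. Full shots

For (c), use the Pauli ensemble. Up to phase, each $\phi$ is a Pauli string applied to one fixed stabilizer state. All nonzero amplitudes of all these vectors thus have the same modulus $\lambda$.

Define

$$
\mu(x)=\Pr[\phi(x)\ne0],\qquad z(x)=\mathbb E[\phi(x)/\lambda\mid\phi(x)\ne0].
$$

Then $q(x)=\lambda^2\mu(x)$ and $|v(x)|^2=q(x)\mu(x)|z(x)|^2$. Repeat the following round until it returns a string.

1. Draw $\phi$ and sample $x$ from it. The law of $x$ is $q$.
2. Draw a fresh vector, and abandon the round if its amplitude at $x$ is zero.
3. Flip the coin of Lemma 3 for the one-dimensional ensemble $\phi(x)/\lambda$, conditioned on $\phi(x)\ne0$. Return $x$ if it shows $1$.

Use additive error $\delta=\epsilon/\Xi$. Each conditional sample in the third step costs an expected $1/\mu(x)$ draws by rejection. That step is reached with probability $\mu(x)$, so a round has expected cost $O(\log^2(1/\delta))$.

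A round returns $x$ with probability between $|v(x)|^2$ and $|v(x)|^2+\delta q(x)$. Its total success probability lies between $1/\Xi$ and $(1+\epsilon)/\Xi$. Hence at most $\Xi$ rounds are needed on average, and the output probability of $x$ is at least $|\psi(x)|^2/(1+\epsilon)$. This proves (c).

For (d), use the Clifford ensemble and put $h=\lceil\log_2(\Xi/\epsilon)\rceil$. Run chains until one is alive at level $h$, and return its string. By Eq. (10), the output is a mixture of $|\psi(x)|^2$ and $q(x)$. The weight of $q$ is $2^{-h}/u_h\le2^{-h}\Xi\le\epsilon$. The expected cost is

$$
c_h/u_h\le(1+h)\Xi+2^h=O\bigl(\Xi(\epsilon^{-1}+\log\Xi)\bigr).\qquad\blacksquare
$$

### 4. Training runs

Simulate each shot within error $\epsilon/S$. Couple the real and simulated protocols using the same classical randomness. While their records agree, they request the same next shot, and its outcomes can be coupled to differ with probability at most $\epsilon/S$.

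A union bound shows that the complete records differ with probability at most $\epsilon$. Summing the conditional expected costs proves Corollary 1. ∎

## Appendix E. Limits of high-precision sampling (Proof of Theorem 4)

**(a)** We use the standard approximate-counting argument. Take the construction of App. A without the promise $\Delta\ne0$. Deciding whether $\Delta=0$ is $\mathrm{C_=P}$-complete.

The circuit $\prod_jR_{F_j}(-2\alpha_*)$ has $\kappa\le e^{0.04}<2$. By Lemma 1, it outputs $b$ with probability at most $\Lambda^2/16$ if $\Delta=0$, and at least $9\Lambda^2/16$ otherwise.

Choose $\epsilon\le\Lambda^2/16$ with $\log(1/\epsilon)$ polynomial in $M$. The assumed sampler runs in worst-case polynomial time. It outputs $b$ with probability at most $\Lambda^2/8$ in the first case, and at least $\Lambda^2/2$ in the second.

Stockmeyer's theorem [23] approximates this probability within any fixed factor greater than one in $\mathrm{BPP}^{\mathrm{NP}}$. Thus $\mathrm{C_=P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Since $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{C_=P}}$ [24], the hierarchy collapses.

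**(b)** Let $D\ge4$ be even, and choose $E\subseteq[D]$ uniformly with $|E|=D/2$. With probability $1/2$, let $\phi$ be the uniform superposition on $[D]$. Otherwise let $\phi=-|x\rangle$ for a uniform $x\in E$. Then

$$
v(x)=\frac1{2\sqrt D}-\frac{\mathbf1_E(x)}D,
$$

so $\Xi=\|v\|^{-2}\le8$. Writing $t=(1-2/\sqrt D)^2$, the target distribution gives $E$ probability

$$
\frac t{1+t}\le\frac12-\frac1{2\sqrt D}.
$$

Suppose each draw even reveals its entire vector. After $N$ draws, the posterior law of $E$ is uniform among the sets containing all observed elements. This remains true under adaptive stopping. Any output therefore lies in $E$ with conditional probability at least $1/2-N/D$.

Error at most $\epsilon$ consequently requires

$$
\mathbb E[N]\ge\frac{\sqrt D}2-\epsilon D.
$$

Taking $D$ to be the largest even integer at most $1/(16\epsilon^2)$ gives $\mathbb E[N]=\Omega(1/\epsilon)$. ∎
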